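\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\ub}{\bar u}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Safe Semi-Supervised Learning with Antithetic Subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far unlabeled data can improve a supervised estimator when safety is required in finite samples. Kawakita and Kanamori found the maximum improvement given by density-ratio weights. Their optimal weights depend on the unknown distribution and fall short of the semiparametric bound. Later methods reach that bound, but their guarantees are asymptotic or concern particular estimators. In this paper, we use only the covariates to select two subsamples of size $n-D$ from the $n$ labeled samples. Each subsample is exactly i.i.d., and their covariate imbalances are nearly opposite. Hence, for every learning algorithm, distribution and convex loss, the average of the two outputs is at least as accurate as supervised learning with $n-D$ labels. The corresponding weights attain the semiparametric bound for all square-integrable scores at once, with no smoothness or rank condition. For comparable labeled and unlabeled sample sizes, we prove that the full improvement of any $r$-dimensional density-ratio model is attained when $\sqrt{nr}\ll D\ll n$. We also prove that no weighting with the same guarantee can lower the threshold $\sqrt{nr}$ in general.
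\end{abstract}

\section{Introduction}
This paper concerns the accuracy and the safety of semi-supervised learning. Labels are often expensive, whereas covariates can be collected in large numbers. One would like to use the extra covariates whenever they are informative, and to lose almost nothing when they are not.

For discriminative models, Sokolovska, et al.~\cite{SCY} showed that reweighting the labeled data reduces the asymptotic variance under misspecification. Kawakita and Kanamori \cite{KK} obtained the weights by density-ratio estimation, and their main theorem gives the maximum improvement of that method. The semiparametric efficiency bound for the problem is now known, and it is attained by estimators that fit a regression function to the labels \cite{CC,ZBC,KWBN,XWS}.

Safety is less well understood. In \cite{KT,SLZ,ADZ,XWS}, the guarantee is that the asymptotic variance of a regular estimator does not increase. Such a method can still be worse than supervised learning in finite samples \cite{MXLO}. Non-asymptotic variance bounds exist for linear functionals \cite{MWB,AGJJ}. They do not cover other losses or an arbitrary learning algorithm.

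We strengthen the theorem of \cite{KK} on both counts. We delete $D=o(n)$ labeled samples in two different ways, and average over the two remaining subsamples. The results are as follows.
\begin{enumerate}
\item Each subsample has exactly the law of $n-D$ i.i.d.\ labeled samples. So no algorithm loses more than $D$ labels, under any distribution and any convex loss (Theorem~\ref{thm:main}(a)).
\item The same weights attain the full improvement of any density-ratio model of dimension $o(n)$, with a finite-sample error bound (Theorem~\ref{thm:main}(b)). With a growing model they attain the supremum which is only approached in \cite{KK}, and they need no knowledge of the score or the distribution (Corollary~\ref{cor:eff}).
\item The number of labels given up is of optimal order (Theorem~\ref{thm:lower}).
\end{enumerate}
The value of the efficiency bound is not new. What is new, to our knowledge, is that it can be attained under the guarantee in the first item, and at what cost.

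Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:known} reviews earlier results. The subsamples are constructed in Section~\ref{sec:construction} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:lower} its converse. Section~\ref{sec:conclusion} closes the paper.

\section{Problem Setup}\label{sec:setup}
We observe $n$ labeled samples from $p(y|x)p(x)$ and $n'$ unlabeled samples from $p(x)$, all independent. Put
\[
N=n+n',\qquad \gamma=\frac{n'}{N},\qquad \nu=n\gamma=\frac{nn'}{N}.
\]
The number $\nu$ lies between $\min(n,n')/2$ and $\min(n,n')$. We list the $N$ samples in a uniformly random order. The data can then be described as follows: $z_j=(x_j,y_j)$, $j=1,\dots,N$, are i.i.d., $A$ is an independent uniformly distributed $n$-subset of $\{1,\dots,N\}$, and $y_j$ is observed only for $j\in A$. Write $X=(x_1,\dots,x_N)$.

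The average over an index set $B$ is denoted by $P_B$, and the average over all indices by $P_N$. We write $P_{(m)}$ for the empirical distribution of $m$ i.i.d.\ labeled samples. A function of $x$ is identified with its values at $x_1,\dots,x_N$, and we put
\[
\ip{f}{g}_N=P_N(fg),\quad \|f\|_N^2=P_Nf^2,\quad f^\circ=f-P_Nf,\quad S_B(f)=\sum_{j\in B}f^\circ_j .
\]
We call $S_B(f)$ the imbalance of $B$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2,\|\cdot\|_4$ are $L^2$ and $L^4$ norms of random variables. The letter $C$ denotes an absolute constant which may change from line to line.

Let $u(x,y;\alpha)$ be a score function, and let $\alpha^*$ solve $E[u(x,y;\alpha)]=0$. The model need not be correctly specified. Write $u=u(x,y;\alpha^*)$ and $\ub(x)=E[u|x]$. Given weights $w_j$, the weighted estimator solves
\begin{equation}\label{eq:wmle}
P_wu(\cdot\,;\alpha):=\frac1n\sum_{j\in A}w_j\,u(z_j;\alpha)=0 .
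\end{equation}
With $V$ denoting the variance matrix, its improvement is measured by
\[
\Diff[u]=V[u]-nV[P_wu].
\]
This is the finite-sample form of the criterion of \cite{KK}, which is computed from the first-order expansion of \eqref{eq:wmle}.

We call a weighting rule \emph{$m$-safe} if
\begin{equation}\label{eq:safe}
E[\Psi(P_wg)]\le E[\Psi(P_{(m)}g)]
\end{equation}
for every distribution of $(x,y)$, every bounded function $g(x,y)$ and every convex $\Psi:\Rbb\to\Rbb$. Such weights are unbiased, and they inherit all moment and Chernoff bounds of $m$ labeled samples.

\section{Weighted Estimators and the Efficiency Bound}\label{sec:known}
We first recall the result of \cite{KK}. The density ratio is modeled as $\exp\{\theta^T\phi(x)\}$, where $\phi=(\phi_1,\dots,\phi_r)$ and $\phi_1=1$, and $\theta$ is estimated by moment matching. Let $\Pi_\phi$ be the projection onto the span of $\phi$ in $L^2(p)$. Suppose that $r$ is fixed, $n'/n$ has a positive limit, and $E[\ub\phi^T]E[\phi\phi^T]^{-1}$ has full row rank. Theorem~1 of \cite{KK} states that the best moment function gives
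\begin{equation}\label{eq:KK}
\Diff[u]=\gamma E[\ub\ub^T]-\frac{n^2}{n'N}E[\Pi_\phi\ub(\Pi_\phi\ub)^T]+o(1).
\end{equation}
The subtracted matrix is positive definite, and the best moment function involves the unknown $\ub$. The feasible choice in \cite{KK} gives $\frac{n'-n}{n'}E[\Pi_\phi\ub(\Pi_\phi\ub)^T]+o(1)$, which is a gain only for $n'>n$. Weighted estimators were developed further in \cite{KT,SLZ}, and Lee and Kim \cite{LK} calibrate the weights on cross-fitted predictions.

The benchmark for all regular estimators is
\[
T[u]=P_A(u-\ub)+P_N\ub,\qquad nV[T[u]]=V[u]-\gamma E[\ub\ub^T];
\]
see Xu, et al.~\cite[Theorem 4.1]{XWS}. Their efficient estimator uses a series estimate of $\ub$ under a smoothness assumption. Kim, et al.~\cite{KWBN} showed for U-statistics that any consistent cross-fitted regression suffices. In the related problem of regression adjustment in experiments, bias corrections allow many covariates \cite{LD,LYW,AGJJ}. All of these corrections are built from the labels for a specified target. The construction below uses neither the labels nor the target.

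Several of its ingredients are borrowed. Averaging negatively dependent copies is the method of antithetic variates \cite{HM}, which Hall \cite{Hall} applied to the bootstrap. The use of convexity is as in bagging \cite{Breiman}. Dwivedi, et al.~\cite{DFGR} showed that deleting a small fraction of a sample can remove most of its discrepancy, but their retained sample is no longer i.i.d. Location-dependent thinnings with an exactly Poisson output were studied by Angel, et al.~\cite{AHS}. We restore the law of an auxiliary variable after each step, as in posterior matching \cite{SF}, and we do so by the flow of Moser \cite{Moser}; see also the Gaussian-preserving walk of \cite{LSS}. The auxiliary variable acts like the momentum in Hamiltonian Monte Carlo \cite{DKPR}.

\section{Antithetic Subsamples}\label{sec:construction}
The density-ratio model enters through a symmetric $N\times N$ matrix $H=H(X)$ satisfying
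\[
O\preceq H\preceq I,\qquad H\one=0 .
\]
For a basis $\phi$, we take the orthogonal projection onto the span of $\phi_1^\circ,\dots,\phi_r^\circ$, so that $\operatorname{tr}H\le r$. Kernel models are treated in Remark~\ref{rem:kernel}.

Choose a leverage cap $L\ge1$ and an integer $D$ such that
\begin{equation}\label{eq:range}
C_0\sqrt{\nu L}\le D\le\nu/2,
\end{equation}
where the absolute constant $C_0\ge1$ is fixed below. In particular, $D\ge\sqrt\nu$ and $1\le L\le\nu$. Set
\[
m=n-D,\qquad \omega=\frac{\pi}{2D},\qquad \kappa=\omega\sqrt\nu .
\]
Take vectors $\tilde\psi_j\in\Rbb^q$ with $\ip{\tilde\psi_i}{\tilde\psi_j}=NH_{ij}$, for instance the columns of $\sqrt N H^{1/2}$. Let $\mathcal H=\{j:NH_{jj}>L\}$ be the set of high-leverage indices. Put $\psi_j=0$ for $j\in\mathcal H$ and $\psi_j=\tilde\psi_j$ otherwise. Then
\begin{equation}\label{eq:psi}
|\psi_j|^2\le L,\qquad P_N\psi\psi^T\preceq P_N\tilde\psi\tilde\psi^T\preceq I .
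\end{equation}
Consequently $|P_N(f\psi)|\le\|f\|_N$ for every $f$, and the same holds for $\tilde\psi$.

Fix a smooth even function $\chi:\Rbb\to[0,1]$ which equals $1$ on $[-\frac1{16},\frac1{16}]$ and vanishes outside $[-\frac18,\frac18]$. For $\theta\in\Rbb^q$, define
\[
t_j=\kappa\ip{\theta}{\psi_j},\qquad
v_j(\theta)=\kappa\chi(t_j)\psi_j,\qquad
h_j(\theta)=t_j\chi(t_j)-\kappa^2|\psi_j|^2\chi'(t_j).
\]
Thus $1+h_j(\theta)$ is a truncated linear density-ratio model. Since $\kappa^2L\le\pi^2/(4C_0^2)$, we can fix $C_0$ so that $\kappa^2L\max(1,\|\chi'\|_\infty)\le1/8$. Then $h_j$ is odd and $|h_j|\le1/4$. If $\zeta$ is the standard normal density on $\Rbb^q$, differentiation gives
\begin{equation}\label{eq:stein}
h_j\zeta=-\operatorname{div}(v_j\zeta).
\end{equation}

One step of the procedure maps a pair $(K,\theta)$, where $K$ is a $k$-subset, to a pair $(B,\theta')$, where $B$ is a $(k-1)$-subset. Put $\nu_k=k(N-k+1)/N$.
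\begin{description}
\item[deletion:] Draw $J\in K$ with probabilities $\{1+h_j(\theta)-P_Kh(\theta)\}/k$, and let $B=K\setminus\{J\}$.
\item[update:] Let $\theta'=\theta(1)$, where $\theta(0)=\theta$ and
\begin{equation}\label{eq:flow}
\frac{d\theta(s)}{ds}=F_s(B,\theta(s)),\qquad
F_s(B,\theta)=\frac{S_B(v(\theta))}{\nu_k-(1-s)S_B(h(\theta))}.
\end{equation}
\end{description}
Draw $\theta_0\sim N(0,I_q)$ independently of the data. Run $D$ steps from $(A,\theta_0)$, and call the resulting set $B^+$. Run $D$ steps from $(A,-\theta_0)$, with fresh draws for the deletions, and call the resulting set $B^-$. Both are $m$-subsets of $A$. Our weights are
\begin{equation}\label{eq:weights}
w_j=\frac{n}{2m}\big(1\{j\in B^+\}+1\{j\in B^-\}\big),\qquad\text{so that}\quad P_w=\tfrac12(P_{B^+}+P_{B^-}).
\end{equation}

\begin{lemma}\label{lem:exact}
Fix $X$. Let $K$ be a uniform $k$-subset, and let $\theta\sim N(0,I_q)$ be independent of $K$. Then the update is well defined. With respect to the product of the uniform law on $(k-1)$-subsets and $N(0,I_q)$, the pair $(B,\theta(s))$ has density
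\[
\rho_s(B,\theta)=1-(1-s)S_B(h(\theta))/\nu_k\in[\tfrac12,\tfrac32].
\]
In particular, $B$ is uniform, $\theta'\sim N(0,I_q)$, and the two are independent.
\end{lemma}
\begin{proof}
A set $B$ arises from $K=B\cup\{j\}$ with $j\notin B$. Since $\binom{N}{k-1}/\{k\binom Nk\}=1/(N-k+1)$, the density of $(B,\theta)$ is
\[
\frac1{N-k+1}\sum_{j\notin B}\big(1+h_j-P_{B\cup\{j\}}h\big)
=1-\frac{k-1}{k}\cdot\frac{S_B(h)}{N-k+1}-\frac{S_B(h)}k=\rho_0 .
\]
Here we replaced $h$ by $h^\circ$ and used $\sum_{j\notin B}h_j^\circ=-S_B(h)$. The left side is an average of numbers in $[\frac12,\frac32]$, so $\rho_0$ and every $\rho_s$ lie in this interval.

It follows that $F_s=S_B(v)/(\nu_k\rho_s)$ is smooth and bounded, with bounded derivatives. Hence \eqref{eq:flow} has a unique global flow. By \eqref{eq:stein},
\[
\partial_s(\rho_s\zeta)=S_B(h)\zeta/\nu_k=-\operatorname{div}(F_s\rho_s\zeta).
\]
This is the continuity equation of the flow. Therefore, for each $B$, the flow carries $\rho_0\zeta$ to $\rho_s\zeta$. Finally, $\rho_1=1$.
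\end{proof}

\section{Imbalance of the Subsamples}\label{sec:analysis}
We show that the final imbalance is strongly correlated with $\theta_0$. Throughout this section $X$ is fixed. Put
\[
c_0=\frac1{256\pi^2},\qquad \beta=\exp\Big(-\frac{c_0D^2}{\nu L}\Big),\qquad \eta=\beta+\frac D\nu,\qquad c(f)=P_N(f^\circ\psi).
\]
For $\theta\sim N(0,I_q)$, the variable $t_j$ is normal with variance at most $\kappa^2L$. Hence
\begin{equation}\label{eq:tail}
\Pr(|t_j|>1/16)\le2\exp\{-1/(512\kappa^2L)\}=2\beta^2 .
\end{equation}

For $m\le k\le n$, one has $|k(N-k)/N-\nu|\le n-k$. Thus $\min(k,N-k)\le 2(\nu+D)\le3\nu$, and $|\nu_k-\nu|\le D$ when $k>m$. Convex functions of a sum have no larger expectation under sampling without replacement than with replacement \cite[Theorem 4]{Hoeffding}. Apply this to the smaller of a uniform $k$-subset $K$ and its complement, noting that $S_K=-S_{K^c}$. We obtain
\begin{equation}\label{eq:moments}
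E[S_K(f)^2]\le3\nu\|f\|_N^2,\qquad
E[S_K(f)^4]\le C\big(\nu^2\|f\|_N^4+\nu\|f\|_\infty^2\|f\|_N^2\big).
\end{equation}

\begin{lemma}\label{lem:step}
In the setting of Lemma~\ref{lem:exact}, let $m<k\le n$. For every $f\in\Rbb^N$ and every unit vector $a\in\Rbb^q$,
\begin{align}
\big\|E[f_J^\circ\,|\,K,\theta]-\kappa\ip{c(f)}{\theta}\big\|_2&\le C\kappa\eta\|f\|_N,\label{eq:step1}\\
\big\|\ip{a}{\theta'-\theta-\kappa S_B(\psi)/\nu}\big\|_2&\le C\omega\eta .\label{eq:step2}
\end{align}
\end{lemma}
\begin{proof}
Write $h_j=t_j+e_j(t_j)$, where $e_j(t)=t(\chi(t)-1)-\kappa^2|\psi_j|^2\chi'(t)$. The deletion probabilities give
\[
E[f_J^\circ\,|\,K,\theta]-\kappa\ip{c(f)}{\theta}
=(1-P_Kh)\frac{S_K(f)}k+\frac{S_K(f^\circ h)}k+P_N(f^\circ e).
\]
Use \eqref{eq:moments} conditionally on $\theta$, together with $k\ge\nu/2$. The first two terms then have $L^2$ norm at most $C\nu^{-1/2}\|f\|_N\le C\kappa(D/\nu)\|f\|_N$.

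The third term is odd in $\theta$, so its mean is zero. Its gradient is $\kappa P_N(f^\circ e'\psi)$, and $|e_j'(t)|\le C\,1\{|t|>1/16\}$. The Gaussian Poincar\'e inequality, \eqref{eq:psi} and \eqref{eq:tail} yield
\[
E[(P_N(f^\circ e))^2]\le\kappa^2E\|f^\circ e'\|_N^2\le C\kappa^2\beta^2\|f\|_N^2 .
\]
This proves \eqref{eq:step1}.

Next put $g_j=\ip a{\psi_j}$, so that $\|g\|_N\le1$ and $\|g\|_\infty^2\le L\le\nu$. We have
\[
\ip a{F_s(B,\theta)}-\frac{\kappa S_B(g)}\nu
=\frac{\kappa S_B(g(\chi(t)-1))}{\nu_k\rho_s}
+\kappa S_B(g)\,\frac{\nu-\nu_k+(1-s)S_B(h)}{\nu\,\nu_k\rho_s},
\]
and $\nu_k\rho_s\ge\nu/4$. Under the product law of $(B,\theta)$, \eqref{eq:tail} and \eqref{eq:moments} give
\[
\|S_B(g(\chi(t)-1))\|_2\le C\beta\sqrt\nu,\qquad \|S_B(g)\|_4+\|S_B(h)\|_4\le C\sqrt\nu .
\]
Under that law, the difference above therefore has $L^2$ norm at most $C\omega\{\beta+(D+\sqrt\nu)/\nu\}\le C\omega\eta$. Since $\rho_s\le3/2$, a bound of the same form holds at $(B,\theta(s))$. Integration over $s\in[0,1]$ proves \eqref{eq:step2}.
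\end{proof}

Lemma~\ref{lem:step} says that $\theta$ and the normalized imbalance move approximately as a harmonic oscillator. When $\psi$ is orthonormal, $D$ steps make a quarter of a period, and the imbalance is replaced by $-\theta_0$. The next lemma is the form of this statement that we need.

\begin{lemma}\label{lem:corr}
For every $f\in\Rbb^N$,
\[
\big|E[S_{B^+}(f)\,\theta_0]\big|\ge\sqrt\nu\,\big(|c(f)|-C\eta\|f\|_N\big).
\]
\end{lemma}
\begin{proof}
Let $(A_i,\theta_i)$ be the state after $i$ steps, with $A_0=A$ and $A_D=B^+$. By Lemma~\ref{lem:exact} and induction, each state has the product law, so Lemma~\ref{lem:step} applies at every step. Define
\[
M_i=E[\theta_i\theta_0^T],\qquad Y_i=\nu^{-1/2}E[S_{A_i}(\psi)\theta_0^T],\qquad G=P_N\psi^\circ\psi^{\circ T}.
\]
Then $M_0=I$, $Y_0=O$ and $O\preceq G\preceq I$. In this proof, $O(\cdot)$ refers to the operator norm, with absolute constants.

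Bessel's inequality gives $|E[W\theta_0]|\le\|W\|_2$ for any real random variable $W$. In particular $M_i$ and $Y_i$ are $O(1)$. We have $S_{A_{i+1}}(f)=S_{A_i}(f)-f_J^\circ$, and the law of $J$ given the past depends only on $(A_i,\theta_i)$. So \eqref{eq:step1} implies
\begin{equation}\label{eq:increment}
\nu^{-1/2}E\big[\{S_{A_{i+1}}(f)-S_{A_i}(f)\}\theta_0^T\big]=-\omega\,c(f)^TM_i+O(\omega\eta\|f\|_N).
\end{equation}
Take $f=\ip a\psi$ for unit vectors $a$, in which case $c(f)=Ga$. Together with \eqref{eq:step2}, this gives
\[
Y_{i+1}=Y_i-\omega GM_i+O(\omega\eta),\qquad M_{i+1}=M_i+\omega Y_{i+1}+O(\omega\eta).
\]
Since $D^2\ge\nu$, we have $\omega\le C\eta$. Hence $Y_{i+1}$ can be replaced by $Y_i$ in the second equation.

The system $Y'=-GM$, $M'=Y$, with $Y(0)=O$ and $M(0)=I$, has the solution
\[
M(s)=\cos(s\sqrt G),\qquad Y(s)=-\sqrt G\sin(s\sqrt G).
\]
Let $d_i$ be the sum of the operator norms of $M_i-M(i\omega)$ and $Y_i-Y(i\omega)$. Taylor's formula gives $d_{i+1}\le(1+\omega)d_i+C\omega\eta$. As $d_0=0$ and $D\omega=\pi/2$, we get $d_i\le C\eta$ for $i\le D$.

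Now sum \eqref{eq:increment} over $i<D$, and use the independence of $A$ and $\theta_0$:
\[
\nu^{-1/2}E[S_{B^+}(f)\theta_0^T]=-c(f)^T\int_0^{\pi/2}\cos(s\sqrt G)\,ds+O(\eta\|f\|_N).
\]
The integral is a symmetric matrix with eigenvalues at least $1$, because $\sin(\pi x/2)\ge x$ on $[0,1]$. The lemma follows.
\end{proof}

\section{Maximum Improvement with Finite-Sample Safety}\label{sec:main}
We now state the main result. Part (b) is written for scalar scores, and it applies to each linear combination of a vector score.

\begin{theorem}\label{thm:main}
Let $H$, $L$ and $D$ be as in Section~\ref{sec:construction}, and let $m=n-D$. The following statements hold for every distribution of $(x,y)$.
\begin{enumerate}
\item[(a)] Each of $(z_j)_{j\in B^+}$ and $(z_j)_{j\in B^-}$ is exactly an i.i.d.\ sample of size $m$. Let $\mathcal A$ be any learning algorithm with values in a convex set, and let $\ell$ be any nonnegative convex loss, which may depend on the distribution. Then
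\begin{equation}\label{eq:noharm}
E\Big[\ell\Big(\frac{\mathcal A(B^+)+\mathcal A(B^-)}2\Big)\Big]\le E[\ell(\mathcal A(z_1,\dots,z_m))],
\end{equation}
where $\mathcal A(B)$ is the output on $(z_j)_{j\in B}$. The weights \eqref{eq:weights} are $m$-safe.
\item[(b)] For every real function $u(x,y)$ with mean zero and finite variance,
\begin{equation}\label{eq:main}
\Diff[u]\ge\gamma E\ip{\ub}{H\ub}_N-C\frac DnV[u]
-C\gamma\|\ub\|_2\Big\{e^{-c_0D^2/(\nu L)}\|\ub\|_2+\tau(\ub)\Big\},
\end{equation}
where $\tau(\ub)^2=E\|\ub1_{\mathcal H}\|_N^2$. For every $M>0$,
\begin{equation}\label{eq:tau}
\tau(\ub)^2\le M^2\,\frac{E[\operatorname{tr}H]}L+E\big[\ub^21\{|\ub|>M\}\big].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The procedure does not use the labels. By Lemma~\ref{lem:exact}, conditionally on $z_1,\dots,z_N$, each of $B^+$ and $B^-$ is a uniform $m$-subset. So each is independent of $(z_1,\dots,z_N)$, and the samples which it selects are i.i.d. Convexity gives \eqref{eq:noharm} and \eqref{eq:safe}.

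(b) Put $\Delta=(P_{B^+}u-P_{B^-}u)/2$. By (a) and the parallelogram identity,
\[
V[P_wu]+E[\Delta^2]=\tfrac12\big(V[P_{B^+}u]+V[P_{B^-}u]\big)=V[u]/m .
\]
Therefore
\begin{equation}\label{eq:exactdiff}
\Diff[u]=nE[\Delta^2]-\frac DmV[u].
\end{equation}
Given $X$, the pairs $(B^+,\theta_0)$ and $(B^-,-\theta_0)$ have the same law, and each is independent of $(y_1,\dots,y_N)$. Hence
\[
E[\Delta\theta_0\,|\,X]=E[(P_{B^+}\ub)\theta_0\,|\,X]=m^{-1}E[S_{B^+}(\ub)\theta_0\,|\,X].
\]
Bessel's inequality, Lemma~\ref{lem:corr} and $n\nu/m^2\ge\gamma$ now give
\[
nE[\Delta^2]\ge\gamma E\big[(|c(\ub)|-C\eta\|\ub\|_N)_+^2\big].
\]
Since $H\one=0$, we have $|P_N(\ub^\circ\tilde\psi)|^2=\ip\ub{H\ub}_N\le\|\ub\|_N^2$. By \eqref{eq:psi},
\[
|c(\ub)|\ge\ip\ub{H\ub}_N^{1/2}-\|\ub^\circ1_{\mathcal H}\|_N
\ge\ip\ub{H\ub}_N^{1/2}-\|\ub1_{\mathcal H}\|_N-|P_N\ub| .
\]
Use $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$, and then the Cauchy--Schwarz inequality. We obtain
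\[
nE[\Delta^2]\ge\gamma E\ip\ub{H\ub}_N-2\gamma\|\ub\|_2\big\{(C\eta+N^{-1/2})\|\ub\|_2+\tau(\ub)\big\}.
\]
Here $N^{-1/2}\le D/\nu$, $\gamma D/\nu=D/n$ and $\|\ub\|_2^2\le V[u]$. As $m\ge n/2$, substitution into \eqref{eq:exactdiff} proves \eqref{eq:main}. Finally, $|\mathcal H|/N\le\operatorname{tr}H/L$, which gives \eqref{eq:tau}.
\end{proof}

We specialize the theorem to the density-ratio model of \cite{KK}. Suppose that $\nu\to\infty$, and take
\begin{equation}\label{eq:regime}
\frac{D}{\sqrt{\nu r}}\to\infty,\qquad \frac D\nu\to0,\qquad L=D\sqrt{r/\nu}.
\end{equation}
Such a $D$ exists whenever $r=o(\nu)$. No relation between $n$ and $n'$ is required.

\begin{corollary}\label{cor:basis}
Let $\phi$ be any square-integrable basis of dimension $r$ with $\phi_1=1$, possibly changing with $n$. Under \eqref{eq:regime}, every vector score with $E|u|^2<\infty$ satisfies
\[
\Diff[u]\succeq\gamma\big\{E[\Pi_\phi\ub(\Pi_\phi\ub)^T]-o(1)I\big\}.
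\]
The remainder is uniform over all bases, and over any family of distributions and scores for which $|u|^2$ is uniformly integrable.
\end{corollary}
\begin{proof}
It suffices to treat $a^Tu$ uniformly over unit vectors $a$, so let $u$ be scalar. We have $D^2/(\nu L)=L/r=D/\sqrt{\nu r}\to\infty$. Thus \eqref{eq:range} eventually holds, and the exponential in \eqref{eq:main} tends to zero. Also $D/n=o(\gamma)$, and \eqref{eq:tau} with $M=(L/r)^{1/4}$ gives $\tau(\ub)\to0$. Since $H$ is the empirical projection,
\[
E\ip\ub{H\ub}_N\ge E\|\ub^\circ\|_N^2-E\|(\ub-\Pi_\phi\ub)^\circ\|_N^2=(1-1/N)\|\Pi_\phi\ub\|_2^2 .\qedhere
\]
\end{proof}

Now let $\phi_1=1,\phi_2,\dots$ have dense span in $L^2(p)$, and use the first $r$ functions, with $r\to\infty$. If the $\sigma$-field of the covariate space is countably generated, the indicators of a countable generating algebra have this property for every $p$. By letting $r$ grow slowly, \eqref{eq:regime} can be met for any $D$ with $\sqrt\nu\ll D\ll\nu$.

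\begin{corollary}\label{cor:eff}
With this choice, every score with $E|u|^2<\infty$ satisfies
\begin{equation}\label{eq:eff}
\Diff[u]=\gamma\{E[\ub\ub^T]+o(1)\},\qquad nE|P_wu-T[u]|^2=o(\gamma).
\end{equation}
Suppose that $\gamma\to\gamma_\infty$. Let $\Gamma$ be a nonsingular matrix, and let $\widehat\alpha$ be either of the following estimators.
\begin{enumerate}
\item[(i)] The average $\{\mathcal A(B^+)+\mathcal A(B^-)\}/2$, where $\mathcal A$ has the expansion $\alpha^*+\Gamma^{-1}P_{(m)}u+o_p(m^{-1/2})$ on i.i.d.\ data.
\item[(ii)] A consistent root of \eqref{eq:wmle}, where $u(z;\alpha)$ is Lipschitz in $\alpha$ near $\alpha^*$ with a square-integrable constant, and $E[u(z;\alpha)]$ has derivative $-\Gamma$ at $\alpha^*$.
\end{enumerate}
Then $\sqrt n(\widehat\alpha-\alpha^*)$ converges in law to $N\big(0,\Gamma^{-1}(V[u]-\gamma_\infty E[\ub\ub^T])\Gamma^{-T}\big)$.
\end{corollary}
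\begin{proof}
Put $\xi=u-\ub$. Given $X$, $A$ and $B^\pm$, the $\xi_j$ are independent with mean zero. Each $B^\pm$ is contained in $A$ and is uniform given $X$. Hence
\[
E[(P_{B^\pm}u)T[u]^T]=E[\xi\xi^T]/n+E[\ub\ub^T]/N=V[T[u]].
\]
It follows that
\[
\gamma E[\ub\ub^T]-\Diff[u]=nV[P_wu-T[u]]\succeq O .
\]
Since $\Pi_\phi\ub\to\ub$ in $L^2$, Corollary~\ref{cor:basis} gives \eqref{eq:eff}.

In case (i), the expansion holds on each subsample by Theorem~\ref{thm:main}(a). In case (ii), the scores near $\alpha^*$ form a Donsker class \cite[Example 19.7]{vdV}. The empirical process of each subsample is therefore asymptotically equicontinuous, and so is their average. This gives
\[
0=P_wu-\Gamma(\widehat\alpha-\alpha^*)+o_p(n^{-1/2}+|\widehat\alpha-\alpha^*|).
\]
In both cases, \eqref{eq:eff} yields $\widehat\alpha-\alpha^*=\Gamma^{-1}T[u]+o_p(n^{-1/2})$. The central limit theorem completes the proof.
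\end{proof}

The improvement \eqref{eq:eff} strictly exceeds \eqref{eq:KK} under the assumptions of \cite{KK}. It needs neither $\ub$ nor the rank condition, and one weight vector serves all scores. The estimator (i) is efficient and also satisfies \eqref{eq:noharm}.

\begin{remark}\label{rem:kernel}
Kernel models are covered as well. Let $k$ be a kernel with $k(x,x)\le1$, let $\mathbf K$ be its centered Gram matrix on $X$, and take $H=\mathbf K(\mathbf K+N\lambda I)^{-1}$. Then $\operatorname{tr}H\le1/\lambda$. The variational formula for ridge regression gives
\[
E\ip\ub{H\ub}_N\ge(1-1/N)\|\ub\|_2^2-\inf_f\big\{\|\ub-f\|_2^2+\lambda\|f\|_k^2\big\}.
\]
So Corollary~\ref{cor:eff} holds with $r=1/\lambda$ whenever the reproducing kernel Hilbert space is dense in $L^2(p)$.
\end{remark}

\begin{example}
Fit the linear model $\alpha^Tb(x)$ by least squares when $E[y|x]=f(x)$, and average the fits on $B^+$ and $B^-$. The test error is convex in $\alpha$. By \eqref{eq:noharm}, its expectation is at most that of least squares with $n-D$ labels, whatever the dimension of $b$ and the tails of the data. For fixed $b$ and a square-integrable score, the improvement is
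\[
\gamma\big\{E[(f-\alpha^{*T}b)^2bb^T]+o(1)\big\},
\]
including when $n'<n$. The same two subsamples also give \eqref{eq:noharm} for the lasso, or for the averaged predictive probabilities of a neural network under the logarithmic loss.
\end{example}

\section{The Number of Labels Required for Safety}\label{sec:lower}
We show that the condition $D/\sqrt{\nu r}\to\infty$ in Corollary~\ref{cor:basis} cannot be weakened. The bound applies to all safe weights, including those which use the labels or know the distribution.

\begin{theorem}\label{thm:lower}
Let $x$ be uniform on $[0,1]$, and let $\phi$ span the indicators of $r\ge2$ equal intervals. Suppose that $r=o(\nu)$ and $D/\sqrt{\nu(r-1)}\to b\in[0,\infty)$. For any sequence of $(n-D)$-safe weighting rules, there are functions $f$ in the span of $\phi$, with $E[f]=0$ and $|f|\le2$, such that
\[
\Diff[f]\le\gamma\Big\{E[f^2]-\tfrac12E[(Z-b)_+^2]+o(1)\Big\},\qquad Z\sim N(0,1).
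\]
If the weights do not use the labels, the same bound holds for every bounded score $u$ with $\ub=f$.
\end{theorem}
\begin{proof}
Let $m=n-D$. In \eqref{eq:safe}, first take for $\Psi$ the distance to the interval $[\inf g,\sup g]$, and then take $\Psi(t)=\pm t$. We see that $P_wg$ lies in this interval and is unbiased under every distribution. In particular $P_w1=1$.

Next divide $[0,1]$ into $k$ equal intervals $I_a$, and take $\Psi(t)=(t-1/m)_+$. Since $(i-1)_+\le\binom i2$ for integers $i\ge0$,
\[
E\sum_{a=1}^k(P_w1_{I_a}-1/m)_+\le\frac1m\binom m2\frac1k .
\]
Almost surely, the labeled points lie in distinct intervals for all large $k$. Fatou's lemma therefore gives
\begin{equation}\label{eq:cap}
w_j\le n/m\quad\text{for all }j\in A,\text{ almost surely.}
\end{equation}

Let $f(x)$ be bounded with mean zero. Unbiasedness under the covariate density $1+tf$ gives, for small $t$,
\[
E\Big[(P_wf-P_Nf)\prod_{j=1}^N(1+tf(x_j))\Big]=0 .
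\]
The coefficient of $t$ shows that $P_wf-P_Nf$ is orthogonal to $P_Nf$. Hence
\begin{equation}\label{eq:short}
\gamma E[f^2]-\Diff[f]=nE[(P_wf-P_Nf)^2].
\end{equation}

Now let $I_1,\dots,I_r$ be the intervals of the model. Let $f$ be $\sum_a\sigma_a1_{I_a}$ minus its mean, with signs $\sigma_a=\pm1$. Denote by $n_1$ and $n_1'$ the numbers of labeled and unlabeled points in $I_1$. By \eqref{eq:cap}, the average of \eqref{eq:short} over all signs is
\begin{equation}\label{eq:cells}
n\sum_{a=1}^rE[(P_w1_{I_a}-P_N1_{I_a})^2]\ge nr\,E\Big[\Big(\frac{n_1+n_1'}N-\frac{n_1}m\Big)_+^2\Big].
\end{equation}
Write
\[
\frac{n_1+n_1'}N-\frac{n_1}m=\gamma\Big(\frac{n_1'}{n'}-\frac{n_1}n\Big)-\frac Dm\cdot\frac{n_1}n .
\]
The first term has variance $s^2=\gamma(r-1)/(nr^2)$. Since $n/r\to\infty$ and $n'/r\to\infty$, this term divided by $s$ converges in law to $Z$. Since $D/n\to0$, the second term divided by $s$ converges in probability to $b$. By Fatou's lemma, \eqref{eq:cells} is at least $\gamma(1-1/r)\{E[(Z-b)_+^2]-o(1)\}$. Some choice of signs attains the average, which proves the first claim.

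For the last claim, put $\sigma^2(x)=V[u|x]$. If the weights do not use the labels, then $w_j^2\ge2w_j-1$ and unbiasedness give
\[
nV[P_wu]-nV[P_wf]=\frac1nE\sum_{j\in A}w_j^2\sigma^2(x_j)\ge E[\sigma^2].
\]
Thus $\Diff[u]\le\Diff[f]$.
\end{proof}

\begin{remark}
The two theorems also agree on the dependence on the accuracy. In the model of Theorem~\ref{thm:lower}, take $L=2r$. An index belongs to $\mathcal H$ only if its interval contains fewer than $N/(2r)$ points, and this has probability tending to zero. For large $b$ and $|f|\le2$ in the span of $\phi$, \eqref{eq:main} then gives
\[
\Diff[f]\ge\gamma\{E[f^2]-Ce^{-c_0b^2/4}-o(1)\}.
\]
On the other hand, $\log E[(Z-b)_+^2]\sim-b^2/2$. So, for small fixed $\delta$, the number of labels which must be given up to come within $\gamma\delta$ of the full improvement is of exact order $\sqrt{\nu r\log(1/\delta)}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
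We constructed weights from two antithetic subsamples, each of which is exactly i.i.d. They attain the supremum of the improvement in \cite{KK} without knowledge of the distribution or the score. Averaging over the two subsamples costs no algorithm more than $D$ labels under a convex loss, and the threshold $\sqrt{\nu r}$ for $D$ is optimal among safe weightings in the worst case over models. The lower bound concerns weights shared by all scores, so a method designed for one estimator and one loss may pay less. The exact guarantee also assumes that \eqref{eq:flow} is solved exactly. Numerical behavior, and the best constant in the trade-off when $D$ is proportional to $\sqrt{\nu r}$, are left for future study.

\end{document}
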